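# The approximability of uncertainty reduction under nonnegative budget constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the approximability of min-max combinatorial problems with uncertainty reduction when all data are nonnegative and the uncertainty set has arbitrarily many budget constraints. Consider any class of such problems that is closed under disjoint copies and is polynomially solvable, for all nonnegative costs, in the absence of budgets. Unless P = NP, the best constant ratio achievable in polynomial time equals the integrality gap of a linear relaxation on instances with a *single* budget, and no constant is achievable if this gap is infinite.

We also isolate the difficulty due to the reduction decisions, assuming that the static robust problem can be solved. For unconstrained reductions, the best ratio is $\mathrm e/(\mathrm e-1)$. If a knapsack constraint on the reductions may be exceeded by a factor $\alpha$, then ratio $\beta$ is achievable when $1/\alpha+1/\beta<1$ and NP-hard to achieve when $1/\alpha+1/\beta>1$.

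*Keywords:* robust optimization, decision-dependent uncertainty, hardness of approximation, integrality gap, interdiction

## 1. Introduction

We study the min-max problem with uncertainty reduction

$$\min_{x\in X,\;y\in Y}\ \max_{\xi\in\Xi(x)}\ c^\top x+(f+\xi)^\top y, \tag{UR}$$

where $X,Y\subseteq\{0,1\}^n$ are nonempty and

$$\Xi(x)=\left\{\xi\in\mathbb R^n_+ \;\middle|\; D\xi\le d,\ \xi\le v+w\circ(\mathbf 1-x)\right\}. \tag{1}$$

Here $y$ solves a combinatorial problem, and paying $c_j$ lowers the largest possible deviation of its $j$th cost from $v_j+w_j$ to $v_j$. We call the rows of $D\xi\le d$ *budgets*. Except in Remark 1, **all data $c,f,v,w,D,d$ are nonnegative and rational**. Taking $w=0$ gives static robust optimization over a down-closed polytope.

The sets (1) are due to Nohadani and Sharma [15]. Arslan and Poss [2] showed, in the spirit of Bertsimas and Sim [3], that a problem with one budget decomposes into at most $n+1$ problems without budgets, and deduced two polynomial cases. For an arbitrary matrix $D\ge0$, they proposed a mixed-integer formulation whose relaxation can be much stronger than an earlier one. This leaves open how well (UR) can be solved when there are many budgets, and whether some other tractable relaxation does better.

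The known exact and near-exact methods for several budgets take time exponential in their number [2, 9, 16]. On the negative side, NP-hardness and oracle lower bounds are known for general polytopes [4, 5], and the complexity of exact decision-dependent problems is examined in [15, 17]. When $y$ is fixed, $v=0$ and the number of reductions is limited, (UR) is a packing interdiction problem. Dinitz and Gupta [7] approximate that problem within a factor that depends on the sparsity of the matrix. Its dual is covering linear programming with violations, which is NP-hard [18] and for which Xie and Ahmed [22] gave bicriteria approximations. A similar trade-off appears in flow interdiction [6]. We know of no earlier lower bound matching the trade-off of [22].

We show that the two ingredients of [2] combine into an optimal algorithm. The algorithm, given in Section 2, solves the relaxation, merges all budgets into one using the multipliers found, and solves the one-budget problem exactly. Our main contribution, in Section 3, is that *every one-budget integrality gap turns into an NP-hardness result with many budgets*. The algorithm is therefore optimal, unless P = NP, on every class that is closed under disjoint copies and tractable without budgets. Transfers from gaps to hardness are known for constraint satisfaction under the Unique Games Conjecture [13, 19]; ours does not need that conjecture. Section 4 computes the resulting thresholds in several cases, and Section 5 concludes.

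## 2. Reformulations

We call $I=(X,Y,c,f,v,w)$ a *base instance*, so that an instance of (UR) is a triple $(I,D,d)$. Let

$$Z=\left\{z=(x,y,\eta)\;\middle|\;x\in X,\ y\in Y,\ \eta=y\circ(\mathbf 1-x)\right\}.$$

The vector $\eta$ marks the items that are selected but not reduced. Write $D_j$ for the $j$th column of $D$ and define, for $z\ge0$,

$$W(z)=\min_{\theta\ge0}\ d^\top\theta+\sum_{j\in[n]}(v_jy_j+w_j\eta_j)\,[1-D_j^\top\theta]^+, \tag{2}$$

$$L(z)=\min_{\theta\ge0}\ d^\top\theta+\sum_{j\in[n]}\left(v_j[y_j-D_j^\top\theta]^+ +w_j[\eta_j-D_j^\top\theta]^+\right). \tag{3}$$

By linear programming duality,

$$\max_{\xi\in\Xi(x)}\xi^\top y=\min_{\theta\ge0}\ d^\top\theta+\sum_{j\in[n]}\big(v_j+w_j(1-x_j)\big)[y_j-D_j^\top\theta]^+ .$$

Since $D_j^\top\theta\ge0$, this value equals both $W(z)$ and $L(z)$ for $z\in Z$. The two functions can differ at fractional points. The function $W$ is concave, whereas $L$ is convex, nondecreasing and positively homogeneous. By concavity, the optimal value of (UR) is

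$$\mathrm{OPT}=\min_{z\in\operatorname{conv}Z}\ c^\top x+f^\top y+W(z), \tag{4}$$

and it is bounded from below by

$$\mathrm{LP}=\min_{z\in\operatorname{conv}Z}\ c^\top x+f^\top y+L(z). \tag{Relaxation}$$

This is formulation (22)–(25) of [2], applied to the objective and relaxed to $\operatorname{conv}Z$.

Let $I^N$ consist of $N$ disjoint copies of $I$. Its feasible sets are $X^N$ and $Y^N$, and the vectors $c,f,v,w$ are repeated $N$ times. We say that a class $\mathcal C$ of base instances is

- *replicable* if, for each $I\in\mathcal C$, the instance $I^N$ belongs to $\mathcal C$ and can be written down in time polynomial in $N$;
- *tractable* if any linear function with nonnegative coefficients can be minimized over $Z$ in polynomial time.

Tractability says that the problem without budgets is polynomial for all nonnegative costs. It holds when $X=\{0,1\}^n$ and the deterministic problem over $Y$ is polynomial. It also holds when $X$ is closed under taking subsets and the total unimodularity condition of [2, Corollary 2] is satisfied.

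Finally, the *one-budget gap* $\gamma(\mathcal C)$ is the least $R\ge1$ such that $\mathrm{OPT}\le R\cdot\mathrm{LP}$ whenever $I\in\mathcal C$ and $D$ has one row. It is $\infty$ if there is no such $R$.

**Theorem 1.** *Consider* (UR) *with $I\in\mathcal C$ and with $D,d\ge0$ part of the input.*

1. *If $\mathcal C$ is tractable and $\gamma(\mathcal C)<\infty$, a solution of cost at most $\gamma(\mathcal C)\cdot\mathrm{LP}$ can be found in polynomial time.*
2. *If $\mathcal C$ is replicable, it is NP-hard to approximate the optimal value within any constant factor $R$ with $1\le R<\gamma(\mathcal C)$.*

The second part is proved in Section 3. It implies that, unless P = NP, no polynomial-time computable lower bound has a smaller worst-case gap than (Relaxation) on a tractable and replicable class. The first part uses a surrogate constraint in the sense of Glover [11].

*Proof of Theorem 1, part 1.* The objective of (Relaxation) is nondecreasing, so we may replace $\operatorname{conv}Z$ by $\operatorname{conv}Z+\mathbb R^{3n}_+$. By tractability and the polynomial equivalence of optimization and separation [12], we can separate over this polyhedron. Hence (Relaxation), viewed as a linear program that includes the variables $\theta$ of (3), can be solved in polynomial time.

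Let $\bar\theta$ be optimal, and replace all budgets by the single budget
$$a^\top\xi\le b,\qquad\text{where } a=D^\top\bar\theta \text{ and } b=d^\top\bar\theta.$$
The new instance has relaxation value at most $\mathrm{LP}$, as seen by giving its budget the multiplier 1. Its optimal value is therefore at most $\gamma(\mathcal C)\cdot\mathrm{LP}$. Its uncertainty sets contain the original ones, so any of its optimal solutions has the required cost.

We solve the new instance as in [2, Proposition 1]. For fixed $z$, the expression in (2) is a convex piecewise affine function of a scalar $\theta$, and it attains its minimum in
$$\Theta=\{0\}\cup\{1/a_j \mid a_j>0\}.$$
For each $\theta\in\Theta$, it remains to minimize a nonnegative linear function over $Z$. □

## 3. Hardness

Fix a base instance $I$ and one budget $a^\top\xi\le b$, with $a\ge0$ and $b>0$. Let $W_1$ and $L_1$ be the corresponding functions (2) and (3). A solution of $I^N$ is a list $\mathbf z\in Z^N$, and we denote its average by $\bar z\in\operatorname{conv}Z$. The next result says that it is hard to tell whether a system of many budgets behaves like $L_1$ or like $W_1$.

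**Theorem 2.** *Fix a rational point $z^*\in\operatorname{conv}Z$ and $\varepsilon>0$. Given an instance $(I^N,D,d)$ with $D,d\ge0$, it is NP-hard to distinguish between the following cases.*

- **Yes:** *some $\mathbf z\in Z^N$ satisfies $\bar z=z^*$ and $W(\mathbf z)\le N\,L_1(z^*)$.*
- **No:** *every $\mathbf z\in Z^N$ satisfies $W(\mathbf z)\ge N\,(W_1(\bar z)-\varepsilon)$.*

*Proof of Theorem 1, part 2.* Choose a one-budget instance with $I\in\mathcal C$ whose values satisfy $\mathrm{OPT}_1>R\cdot\mathrm{LP}_1$. Then $b>0$, because $b=0$ implies $W_1=L_1$. Apply Theorem 2 with $z^*$ optimal for the relaxation and $\varepsilon<\mathrm{OPT}_1-R\cdot\mathrm{LP}_1$. In the Yes case, the optimal value is at most $N\cdot\mathrm{LP}_1$. In the No case, (4) shows that it is at least $N(\mathrm{OPT}_1-\varepsilon)>R\,N\cdot\mathrm{LP}_1$. □

The rest of this section proves Theorem 2. Let $\theta^*$ be a rational minimizer in the definition of $L_1(z^*)$. We first show that integral solutions attain the value of the relaxation if the budget coefficients are allowed to vary around their mean $a$.

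**Lemma 1.** *There are an integer $Q$ and pairs $(z^l,g^l)\in Z\times\mathbb Q^n_+$, $l\in[Q]$, such that the $z^l$ have average $z^*$, the $g^l$ have average $a$, and*

$$b\theta^*+\frac1Q\sum_{l\in[Q]}\sum_{j\in[n]}(v_jy^l_j+w_j\eta^l_j)\,[1-\theta^*g^l_j]^+=L_1(z^*). \tag{5}$$

*Proof.* Write $z^*$ as the average of $z^1,\dots,z^Q\in Z$, repeating the list so that every $Qa_j\theta^*$ is an integer. Fix $j$.

If $a_j\theta^*=0$ or $a_j\theta^*\ge1$, set $g^l_j=a_j$ for all $l$. Otherwise, order the indices $l$ by listing first those with $\eta^l_j=1$, then the others with $y^l_j=1$, and then the rest. Set $g^l_j=1/\theta^*$ for the first $Qa_j\theta^*$ indices and $g^l_j=0$ for the remaining ones.

In all cases the $g^l_j$ have average $a_j$. Moreover, since $\eta^l\le y^l$,

$$\frac1Q\sum_l y^l_j[1-\theta^*g^l_j]^+=[y^*_j-a_j\theta^*]^+,\qquad \frac1Q\sum_l \eta^l_j[1-\theta^*g^l_j]^+=[\eta^*_j-a_j\theta^*]^+ .$$

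This gives (5). □

We reduce from Label Cover. An instance consists of a bipartite multigraph $(U,U',E)$ that is regular on each side, label sets $\Sigma$ and $\Sigma'$, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge $e$. A labeling $\ell$ gives labels from $\Sigma$ to $U$ and from $\Sigma'$ to $U'$. It *satisfies* $e=(u,u')$ if $\pi_e(\ell(u))=\ell(u')$. We use the following standard consequence of the PCP and parallel repetition theorems [1, 20]; see [10] for regularity.

> For every $\sigma>0$ there are finite label sets for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where no labeling satisfies more than a fraction $\sigma$ of them.

Our construction uses a random coloring of the labels, as in Feige's partition systems [10], and hides vertices in random tuples, in the spirit of fortification [14]. A further difficulty is that the multipliers $\theta$ are unbounded, so their mass could be concentrated on a few rows. We handle this by drawing samples of many different sizes.

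**Constants.** Let $V=\sum_j(v_j+w_j)$, $M=V/b$ and $G=\max_{l,j}g^l_j$. Choose an integer $T\ge2$ such that

$$\delta:=\frac{M}{T}+\frac{GM}{T}+G\sqrt{\frac MT+\frac2{T^2}}$$

satisfies $V\delta\le\varepsilon$. Set $K=T^{2T}$, $r=K^2$ and $\sigma=1/K^2$, and take a Label Cover instance for this $\sigma$.

**Copies.** Consider the following experiment, in which every choice is uniform.

1. Draw independently a sample size $k\in\{T^2,T^4,\dots,T^{2T}\}$, a vertex $u'\in U'$ and a coloring $\chi:\Sigma'\to[Q]$.
2. Independently for each $i\in[K]$, draw an edge $e_i=(u_i,u')$ incident to $u'$, a position $h_i\in[r]$, and a tuple $t^i\in U^r$ whose entry in position $h_i$ is $u_i$.

By regularity, all outcomes are equally likely and each $t^i$ is uniform on $U^r$. Let $N$ be the number of outcomes. We create one copy of $I$ for each outcome $\omega$.

**Budgets.** There is one row for each pair $(t,\lambda)\in U^r\times\Sigma^r$. Its right-hand side is $Nb/|U|^r$, and its coefficient for item $j$ of copy $\omega$ is

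$$D_{(t,\lambda),(\omega,j)}=\frac1k\sum_{i\le k:\ t^i=t}g_j^{\,\chi(\pi_{e_i}(\lambda_{h_i}))}.$$

Since $T,K,r,Q,|\Sigma|,|\Sigma'|$ are constants, the construction takes polynomial time.

Given multipliers $\theta\ge0$, define the *mass* of a tuple as $m(t)=\sum_\lambda\theta_{t,\lambda}$, and let $\mu$ be its average over $U^r$. Then $d^\top\theta=Nb\mu$. The product of $\theta$ with column $(\omega,j)$ is

$$S_j(\omega)=\frac1k\sum_{i\le k}\ \sum_{\lambda\in\Sigma^r}\theta_{t^i,\lambda}\ g_j^{\,\chi(\pi_{e_i}(\lambda_{h_i}))}. \tag{6}$$

Thus, for $\mathbf z=(z^\omega)_\omega$, formula (2) becomes

$$\frac{W(\mathbf z)}N=\min_{\theta\ge0}\ b\mu+\sum_{j\in[n]}\mathbb E_\omega\Big[(v_jy^\omega_j+w_j\eta^\omega_j)\,[1-S_j(\omega)]^+\Big]. \tag{7}$$

The mean of $S_j$ is $a_j\mu$. The key step is that, in the absence of a good labeling, $S_j$ rarely exceeds its mean by much.

**Lemma 2.** *Suppose that no labeling satisfies more than a fraction $\sigma$ of the edges. Then, for every $\theta\ge0$ with $\mu\le M$ and every $j\in[n]$,*

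$$\mathbb E\,\min\{1,[S_j-a_j\mu]^+\}\le\delta .$$

*Proof.* Given $k$, call a tuple $t$ *light* if $m(t)\le k/T$, *heavy* if $m(t)>kT$, and *medium* otherwise. Split (6) according to the type of $t^i$, writing
$$S_j=S^{\rm light}+S^{\rm med}+S^{\rm heavy}.$$
Note that $a_j\le G$.

*Heavy tuples.* By Markov's inequality, each of the first $k$ tuples is heavy with probability at most $M/(kT)$. Hence

$$\Pr[S^{\rm heavy}\ne0]\le M/T. \tag{8}$$

*Medium tuples.* The intervals $(k/T,kT]$ are disjoint for the $T$ possible values of $k$. Each tuple is therefore medium for at most one of them, and

$$\mathbb E\,S^{\rm med}\le a_j\mu/T\le GM/T. \tag{9}$$

*Light tuples.* We condition on $k$ until (10). Let $H=K/T$. Let $\theta'$ agree with $\theta$ on light tuples and vanish elsewhere, and let $m'(t)\le H$ be its mass. We bound the three terms of

$$\operatorname{Var}S^{\rm light}=\mathbb E\operatorname{Var}(S^{\rm light}\mid u',\chi)+\mathbb E_{u'}\operatorname{Var}_\chi\mathbb E[S^{\rm light}\mid u',\chi]+\operatorname{Var}_{u'}\mathbb E[S^{\rm light}\mid u'].$$

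(a) Given $u'$ and $\chi$, the variable $S^{\rm light}$ is the average of $k$ independent and identically distributed variables with values in $[0,Gk/T]$. Its conditional variance is therefore at most $G/T$ times its conditional mean. So the first term is at most $G^2M/T$.

(b) For $u\in U$, $s\in\Sigma$ and $s'\in\Sigma'$, define

$$\phi_u(s)=\frac1r\sum_{h\in[r]}\mathbb E_t\Big[\sum_{\lambda:\,\lambda_h=s}\theta'_{t,\lambda}\ \Big|\ t_h=u\Big],\qquad \psi_{u'}(s')=\mathbb E_{e=(u,u')}\sum_{s:\,\pi_e(s)=s'}\phi_u(s),$$

where $t$ is uniform in $U^r$ and $e$ is a uniform edge incident to $u'$. Then

$$\mathbb E[S^{\rm light}\mid u',\chi]=\sum_{s'}\psi_{u'}(s')\,g_j^{\chi(s')}.$$

The colors $\chi(s')$ are independent, so the second term is at most $G^2\,\mathbb E_{u'}\sum_{s'}\psi_{u'}(s')^2$.

The entries of each $\phi_u$ and each $\psi_{u'}$ sum to at most $H$. We can therefore label all vertices independently so that $u$ receives $s$ with probability at least $\phi_u(s)/H$, and $u'$ receives $s'$ with probability at least $\psi_{u'}(s')/H$. The expected fraction of satisfied edges is at least
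$$\frac1{H^2}\,\mathbb E_{u'}\sum_{s'}\psi_{u'}(s')^2,$$
and it is at most $\sigma$ by assumption. So the second term is at most $G^2H^2\sigma=G^2/T^2$.

(c) Let $m_h(u)=\mathbb E[m'(t)\mid t_h=u]$. The coordinates of a uniform tuple are independent, so the functions $m_h(t_h)-\mathbb E m'$ are the projections of $m'-\mathbb Em'$ onto mutually orthogonal subspaces. Consequently,
$$\sum_h\operatorname{Var}m_h\le\operatorname{Var}m'\le H^2.$$
By convexity, $\bar m=\frac1r\sum_hm_h$ has variance at most $H^2/r$. Now
$$\mathbb E[S^{\rm light}\mid u']=a_j\,\mathbb E_{e=(u,u')}\bar m(u),$$
and taking conditional expectations does not increase variance. So the third term is at most $G^2H^2/r=G^2/T^2$.

Since $\mathbb E\,S^{\rm light}\le a_j\mu$, these bounds give, for every $k$,

$$\mathbb E\,[S^{\rm light}-a_j\mu]^+\le\sqrt{\operatorname{Var}S^{\rm light}}\le G\sqrt{M/T+2/T^2}. \tag{10}$$

Finally, $\min\{1,[S_j-a_j\mu]^+\}$ is at most 1 when $S^{\rm heavy}\neq0$, and at most $S^{\rm med}+[S^{\rm light}-a_j\mu]^+$ otherwise. Adding (8), (9) and (10) proves the lemma. □

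*Proof of Theorem 2.* Suppose first that a labeling $\ell$ satisfies all edges. Set $\theta_{t,\lambda}=\theta^*$ if $\lambda=(\ell(t_1),\dots,\ell(t_r))$, and $\theta_{t,\lambda}=0$ otherwise. Then $\mu=\theta^*$. All the labels that contribute to (6) project to $\ell(u')$, so
$$S_j(\omega)=\theta^*g_j^{l(\omega)},\qquad\text{where } l(\omega)=\chi(\ell(u')).$$
The index $l(\omega)$ is uniform on $[Q]$. In copy $\omega$, choose the solution $z^{l(\omega)}$ of Lemma 1. Then $\bar z=z^*$, and (5) and (7) give $W(\mathbf z)\le N L_1(z^*)$.

Suppose now that no labeling satisfies more than a fraction $\sigma$ of the edges. Take any $\mathbf z\in Z^N$ and any $\theta\ge0$. If $\mu>M$, the expression in (7) is at least $bM=V\ge W_1(\bar z)$. If $\mu\le M$, we use

$$[1-S_j]^+\ge[1-a_j\mu]^+-\min\{1,[S_j-a_j\mu]^+\}.$$

By Lemma 2, the expression in (7) is then at least

$$b\mu+\sum_{j\in[n]}(v_j\bar y_j+w_j\bar\eta_j)[1-a_j\mu]^+-V\delta\ \ge\ W_1(\bar z)-\varepsilon .$$

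Minimizing over $\theta$ completes the proof. □

## 4. Special cases

Theorem 1 turns questions of approximability into calculations with one budget. We start with two classical problems.

**Corollary 1.** *Fix a rational $\kappa>0$. Let $X=\{0,1\}^n$ and $v+w\le\kappa f$, and let $Y$ describe either the source–sink paths of an acyclic multigraph or the spanning trees of a multigraph. Then* (UR) *can be approximated within $1+\kappa$ in polynomial time, and within no smaller constant unless P = NP.*

*Proof.* Both classes are tractable. They are replicable because copies can be joined in series. A minimizer of $c^\top x+f^\top y$ costs at most $(1+\kappa)\mathrm{LP}$, so $\gamma\le1+\kappa$.

Conversely, take $q$ parallel edges with $f_j=1$, $v_j=\kappa$, $w_j=c_j=0$, and the budget $\sum_j\xi_j\le\kappa$. Then $\mathrm{OPT}=1+\kappa$, while $y_j=\theta=1/q$ shows that $\mathrm{LP}\le1+\kappa/q$. Letting $q$ grow gives $\gamma=1+\kappa$. □

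Corollary 1 says that ignoring the uncertainty already gives the best worst-case ratio for these problems. This difficulty comes from the choice of $y$ and is present without any reduction. To measure what the reductions add, we now allow calls to a solver for the static robust problem on the same set $Y$,

$$\min_{y\in Y}\ \max\left\{(f+\xi)^\top y\;\middle|\;D\xi\le d,\ 0\le\xi\le\bar v\right\}, \tag{Static}$$

with any upper bounds $\bar v\ge0$. When $|Y|=1$, this is a linear program.

For binary $y$ and $x\in[0,1]^n$, let
$$F(x,y)=f^\top y+L\big(x,y,y\circ(\mathbf 1-x)\big).$$
For binary $x$, this is the worst-case cost of $y$. For $\tau\in[0,1)$, let $x^\tau$ be the indicator vector of $\{j\mid x_j>\tau\}$.

**Lemma 3.** *Let $y$ be binary.*

1. *The value $\min_{x\in[0,1]^n}\{c^\top x+F(x,y)\}$ equals the objective of* (Static) *at $y$ for $\bar v_j=v_j+\min\{c_j,w_j\}$.*
2. *For all $x\in[0,1]^n$ and $\tau\in[0,1)$, we have $F(x^\tau,y)\le F(x,y)/(1-\tau)$.*

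*Proof.* Fix $\theta$ in (3), take $j$ with $y_j=1$, and let $s=[1-D_j^\top\theta]^+$. The minimum of $c_jx_j+v_js+w_j[s-x_j]^+$ over $x_j\in[0,1]$ is $\bar v_js$. Duality then gives the first claim.

The second claim follows from $\mathbf 1-x^\tau\le(\mathbf 1-x)/(1-\tau)$, because $L$ is nondecreasing and positively homogeneous in $(y,\eta)$. □

We first consider unconstrained reductions. We say that an instance has *depth at most $\rho$* if $v+w\le\rho v$, where $\rho=\infty$ means that there is no restriction. Let $R(\rho)$ be the one-budget gap of the class with $X=\{0,1\}^n$, $|Y|=1$ and depth at most $\rho$.

**Theorem 3.** *Let $\rho>1$ be rational or infinite, and consider instances with $X=\{0,1\}^n$ and depth at most $\rho$. For any $Y$, an $R(\rho)$-approximate solution of* (UR) *can be found in polynomial time with one call to* (Static)*. Any smaller constant ratio is NP-hard to achieve, even when $|Y|=1$. Moreover,*

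$$R(\infty)=\frac{\mathrm e}{\mathrm e-1},\qquad\text{and}\qquad\frac{4\rho}{3\rho+1}\le R(\rho)\le\frac{2\sqrt\rho}{1+\sqrt\rho}\quad\text{for }\rho<\infty .$$

*Proof.* Solve (Static) with the bounds of Lemma 3, and let $y$ be optimal. By that lemma, the instance in which $Y$ is replaced by $\{y\}$ has relaxation value at most the original $\mathrm{OPT}$. The class defining $R(\rho)$ is tractable and replicable, so Theorem 1 gives both the algorithm and the hardness.

It remains to estimate $R(\rho)$. We may delete the items with $y_j=0$ and take $f=0$, since a common nonnegative constant only decreases the gap. With $s_j(\theta)=[1-a_j\theta]^+$, we have

$$\mathrm{OPT}=\min_{\theta\ge0}\ b\theta+\sum_j\big(v_js_j(\theta)+\min\{c_j,w_js_j(\theta)\}\big), \tag{11}$$

$$\mathrm{LP}=\min_{\theta\ge0}\ b\theta+\sum_j\big(v_j+\min\{c_j,w_j\}\big)s_j(\theta). \tag{12}$$

As in Section 2, the minimum in (11) is attained in $\Theta$.

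*Upper bound for $\rho=\infty$.* We use a random threshold, as is customary for prize-collecting problems [21]. Let $x$ be optimal for the relaxation and let $\tau$ be uniform on $[0,1-1/\mathrm e]$. Then
$$\mathbb E\,c^\top x^\tau\le\frac{\mathrm e}{\mathrm e-1}\,c^\top x\qquad\text{and}\qquad\mathbb E\,\frac1{1-\tau}=\frac{\mathrm e}{\mathrm e-1}.$$
Lemma 3 gives the bound.

*Lower bound for $\rho=\infty$.* For an integer $q\ge1$, let $J=\lfloor(\mathrm e-1)q\rfloor$ and $\theta_j=1+j/q$. Take $b=1$ and items $j=0,\dots,J$ with $a_j=1/\theta_j$, $v_j=0$ and $w_j=\theta_J$. Their prices are $c_0=1$ and $c_j=1/q$ for $j\ge1$.

The expression in (11) equals $\theta_J$ at $\theta=0$, and it equals $\theta_j+(J-j)/q=\theta_J$ at each $\theta_j$. Thus $\mathrm{OPT}=\theta_J$, which tends to $\mathrm e$ as $q$ grows. Taking $\theta=1$ in (12) gives

$$\mathrm{LP}\le\theta_J-\sum_{j=1}^J\frac1{q+j}\ \longrightarrow\ \mathrm e-1 .$$

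*Upper bound for finite $\rho$.* Let $R=2\sqrt\rho/(1+\sqrt\rho)$ and let $\theta$ be optimal in (12). We evaluate (11) at $R\theta$ and compare the two sums term by term.

Fix $j$, and write $s=s_j(R\theta)$ and $\nu=\min\{c_j,w_js\}$. The term vanishes if $s=0$ or $v_j=0$, so assume that both are positive. Then $Rs_j(\theta)=R-1+s$. As $\nu\le\min\{c_j,w_j\}$, it suffices to show that $v_js+\nu\le(v_j+\nu)(R-1+s)$, that is,
$$\frac{\nu(1-s)}{v_j+\nu}\le R-1.$$
Put $\zeta=1+(\rho-1)s$. Since $\nu\le(\rho-1)v_js$,

$$\frac{\nu(1-s)}{v_j+\nu}\le\frac{(\rho-1)s(1-s)}{\zeta}=\frac{\rho+1-\zeta-\rho/\zeta}{\rho-1}\le\frac{\rho+1-2\sqrt\rho}{\rho-1}=R-1 .$$

*Lower bound for finite $\rho$.* Take $b=\rho/2$ and two items, with $(a_j,v_j,w_j,c_j)$ equal to $(\frac12,1,\rho-1,\frac{\rho-1}2)$ and $(1,\rho,0,0)$. Checking $\theta\in\{0,1,2\}$ in (11) gives $\mathrm{OPT}=\rho$. Taking $\theta=1$ in (12) gives $\mathrm{LP}\le(3\rho+1)/4$. □

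For example, the 20% reductions used in the experiments of [2] have depth $5/4$, and $1.052<R(5/4)<1.056$.

Next, let $c=0$ and $X=\{x\in\{0,1\}^n\mid p^\top x\le B\}$, with $p\ge0$ and $B>0$. For rational constants $\alpha,\beta\ge1$, an *$(\alpha,\beta)$-solution* is a pair $(x,y)\in\{0,1\}^n\times Y$ with
$$p^\top x\le\alpha B\qquad\text{and}\qquad F(x,y)\le\beta\cdot\mathrm{OPT}.$$
For $|Y|=1$, the algorithm below is the scaling argument of [22] in the present notation.

**Theorem 4.** *Consider* (UR) *with $c=0$ and a knapsack constraint on the reductions.*

1. *If $1/\alpha+1/\beta<1$, an $(\alpha,\beta)$-solution can be found in polynomial time with calls to* (Static)*. If $|Y|=1$, the condition $1/\alpha+1/\beta\le1$ suffices.*
2. *If $1/\alpha+1/\beta>1$, finding an $(\alpha,\beta)$-solution is NP-hard, even when $Y=\{\mathbf 1\}$, $p=\mathbf 1$ and $f=v=0$.*

*Proof.* If $|Y|=1$, minimize $F(x,y)$ over $x\in[0,1]^n$ with $p^\top x\le B$ and return $x^{1/\alpha}$. Lemma 3 gives the guarantee.

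For general $Y$, choose $\beta'<\beta$ with $1/\alpha+1/\beta'<1$. Given a positive guess $C\ge\mathrm{OPT}$, apply the first part of Lemma 3 with the prices $\frac{\beta'C}{\alpha B}\,p$. One call to (Static) and one linear program yield $y\in Y$ and $x\in[0,1]^n$ such that

$$\frac{F(x,y)}{\beta'C}+\frac{p^\top x}{\alpha B}\le\frac{\mathrm{OPT}}{\beta'C}+\frac1\alpha<1 .$$

Set $\tau=p^\top x/(\alpha B)<1$. Then $p^\top x^\tau\le\alpha B$, also when $\tau=0$, and Lemma 3 gives $F(x^\tau,y)\le\beta'C$.

All positive values of $F$ at binary points lie in $[2^{-P},2^P]$, where $P$ is polynomial in the input size. We try guesses in geometric progression with ratio $\beta/\beta'$, from $2^{-P}/\beta$ until $2^P$ is exceeded. We discard runs with $\tau\ge1$ and keep the best solution found. If $\mathrm{OPT}>0$, some guess lies in $[\mathrm{OPT},(\beta/\beta')\mathrm{OPT}]$. If $\mathrm{OPT}=0$, the first guess gives a cost below $2^{-P}$, hence zero. This proves the first part.

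For the second part, choose a rational $x^*$ with $1-1/\beta<x^*<1/\alpha$. Let $I$ have one item, with $X=\{0,1\}$, $Y=\{1\}$, $c=f=v=0$ and $w=1/(1-\alpha x^*)$. Take $a=b=1$ and $z^*=(x^*,1,1-x^*)$. Then $L_1(z^*)\le1-x^*$, while
$$W_1(x,1,1-x)=\min\{1,w(1-x)\}=1\qquad\text{for all } x\le\alpha x^*.$$

Apply Theorem 2 with $\varepsilon<1-\beta(1-x^*)$, and allow $B=Nx^*$ reductions. In the Yes case, an $(\alpha,\beta)$-solution costs at most $\beta N(1-x^*)<N(1-\varepsilon)$. In the No case, every solution with at most $\alpha B$ reductions costs at least $N(1-\varepsilon)$. □

Theorem 4 has consequences outside robust optimization. In *packing interdiction* [7] with unit costs, one deletes at most $B$ variables of a packing linear program so as to minimize its value. In *covering linear programming with violations* [18], one minimizes a nonnegative linear cost over nonnegative vectors that violate at most $B$ of a list of covering constraints. The latter is a chance-constrained covering problem with equally likely scenarios.

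**Corollary 2.** *Let $\alpha,\beta\ge1$ satisfy $1/\alpha+1/\beta>1$. For both problems, it is NP-hard to come within a factor $\beta$ of the optimum while using at most $\alpha B$ deletions or violations. In particular, unless P = NP, neither problem has a constant-factor approximation algorithm that respects the bound $B$.*

*Proof.* The hard instances of Theorem 4 ask to delete $B$ variables of
$$\max\{\mathbf 1^\top\xi\mid D\xi\le d,\ 0\le\xi\le w\}.$$
By duality, this amounts to minimizing $d^\top\theta+w^\top s$ over $\theta,s\ge0$ while violating at most $B$ of the constraints $D_j^\top\theta+s_j\ge1$. The last claim is the case $\alpha=1$. □

**Remark 1.** The assumption $D\ge0$ cannot be dropped from Theorem 3. Given a hitting set instance on $[q]$, let $Y=\{\mathbf 1\}$ and $f=v=0$. Create an item for each element $j$, with $w_j=1/q$ and $c_j=1$. Create an item for each set $A$, with $w_A=c_A=q+1$, and impose $\xi_A\le q(q+1)\xi_j$ for all $j\in A$.

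Reducing the elements of a hitting set costs at most its size plus one. Any solution whose reduced elements miss a set costs at least $q+1$. A constant ratio for (UR) would thus give one for hitting set, which is impossible unless P = NP [8].

## 5. Conclusions

For nonnegative data, the one-budget problem determines the approximability of uncertainty reduction with any number of budgets. On every tractable and replicable class, and unless P = NP, neither another algorithm nor another polynomial-time relaxation can improve on the constant ratio obtained by aggregating the budgets. Relative to static robust optimization, unconstrained reductions cost exactly a factor $\mathrm e/(\mathrm e-1)$, and reductions limited by a knapsack constraint are governed by the curve $1/\alpha+1/\beta=1$.

These are worst-case statements over all matrices $D\ge0$, and the hard instances are very large. Better ratios may be possible for structured matrices, for instance when each parameter appears in a small fixed number of budgets. A closed form for $R(\rho)$ at finite depth also remains to be found.
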